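# Differentially Private Time-Varying Decaying Sums and the Capacity of Dephasing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its leading constant, the optimal error of the factorization mechanism for decaying sums whose weights change over time. Let $M_S$ be the lower triangle of any positive semidefinite matrix $S$ with unit diagonal. This class contains convex decay at arbitrary timestamps, schedules of forgetting factors, seasonal weights and kernel smoothers. We prove that
$$\frac{Q}{\pi}\le\gamma_2(M_S)\le\frac{Q+\log(Q+2)}{\pi}+2,$$
where $Q$ is the quantum capacity of the channel that multiplies a state entrywise by $S$. Both bounds are best possible up to an additive constant. The upper bound comes with an explicit factorization. Under concentrated differential privacy, in the high-privacy regime, no mechanism has a better leading constant.

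We also show that the square-root factorization is asymptotically optimal on the whole class after a diagonal rescaling. For every monotone time-varying decay, positive semidefinite or not, we give an entropy formula that determines $\gamma_2$ within an asymptotic factor $4/\pi$, and this factor is sharp. The main tool is a matrix form of the $L\log L$ theorems of Riesz and Zygmund with optimal constants.

## 1 Introduction

A system that monitors a stream $x_1,\dots,x_T$ usually trusts recent observations more than old ones. At time $t$ it reports a weighted sum $\sum_{s\le t}A[t,s]x_s$ with public weights. In the simplest models the weight depends only on the lag $t-s$, so that $A$ is a Toeplitz matrix. Many natural weights are not of this form. Events arrive at irregular times and fade with elapsed time. Forgetting factors and learning rates follow a schedule. A kernel smoother weighs a past record by how similar its public features are to the current ones.

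Differential privacy under continual observation began with the work of Dwork et al. [DNPR10] and Chan et al. [CSS11] on counting. Bolot et al. [BFM+13] treated windows, exponential decay and polynomial decay. Henzinger, Upadhyay and Upadhyay [HUU24] gave a single algorithm for non-increasing functions of the lag. It factors the Toeplitz matrix through the square root of its symbol. The best error of such a factorization is governed by the norm $\gamma_2(A)$. Three questions remain.

1. The symbol calculus of [HUU24] and its refinement in [HU25] need a Toeplitz matrix. How should a time-varying decay be factored?
2. The general lower bound of [HUU24] never exceeds $2/\sqrt3$. Is there a general lower bound that matches the upper bound?
3. For counting, $\gamma_2=\frac1\pi\log T+O(1)$ [Mat93]. For other weights, $\gamma_2$ is the value of a semidefinite program. Which property of the weights takes the place of $\log T$?

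We answer all three. The quantity that replaces $\log T$ is a channel capacity, and counting corresponds to the noiseless channel on $T$ symbols.

### 1.1 Main Result

Logarithms are natural, $T\ge2$, and $\bullet$ is the entrywise product. We write $\|L\|_{2\to\infty}$ for the largest Euclidean norm of a row and $\|R\|_{1\to2}$ for that of a column. The factorization norms are
$$\gamma_2(A)=\min_{LR=A}\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad \gamma_F(A)=\min_{LR=A}\|L\|_F\|R\|_{1\to2}.$$

A *kernel* is a real positive semidefinite $T\times T$ matrix $S$ with unit diagonal. Its lower triangle, including the diagonal, is denoted $M_S$. The following are kernels.

- $S[t,s]=f(|\tau_t-\tau_s|)$, for any timestamps $\tau_t$ and any convex non-increasing $f\ge0$ with $f(0)=1$. This is Pólya's criterion. It covers polynomial decay, exponential decay and products of time-varying forgetting factors.
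- Seasonal weights such as $e^{-|\tau_t-\tau_s|}\cos(\tau_t-\tau_s)$.
- Any normalized similarity kernel on public features, and its entrywise product with any of the above.

A *weighting* is a probability vector $\mu$ with positive entries. We always write $D=\operatorname{diag}(\mu)$ and $\varphi(z)=z\log z$, with $\varphi(0)=0$.

**Definition 1 (Capacity).** Let $\rho_\mu=D^{1/2}SD^{1/2}$. Define
$$C_S(\mu)=\operatorname{Tr}\varphi(\rho_\mu)-\sum_t\varphi(\mu_t),\qquad Q(S)=\sup_\mu C_S(\mu).$$

Thus $C_S(\mu)$ is the Shannon entropy of $\mu$ minus the von Neumann entropy of $\rho_\mu$. By a theorem of Devetak and Shor [DS05], $Q(S)$ is the quantum capacity, in nats, of the dephasing channel $\rho\mapsto S\bullet\rho$. Our proofs use only the formula.

**Theorem 2 (Factorization norm of a kernel).** For every kernel $S$, with $Q=Q(S)$,
$$\frac Q\pi\le\gamma_2(M_S)\le\frac{Q+\log(Q+2)}\pi+2,\tag{1}$$
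$$\frac{\operatorname{Tr}\varphi(S)}{\pi T}\le\frac{\gamma_F(M_S)}{\sqrt T}\le\gamma_2(M_S).\tag{2}$$
Lower-triangular factors that satisfy the upper bound in (1) can be computed from $O(\log T)$ matrix logarithms and one Cholesky decomposition. Each bound in (1) is attained, up to an additive constant, by kernels of arbitrarily large capacity.

The capacity does not depend on the order of the indices, although $M_S$ does. So the order in which the records arrive changes $\gamma_2$ by at most $\frac1\pi\log(Q+2)+2$.

Theorem 2 also covers every lower-triangular $A$ with $A+A^\top\succeq0$ and diagonal at most one. Let $S$ be $(A+A^\top)/2$ with its diagonal raised to one. Then $A-2M_S$ is diagonal, and $|\gamma_2(A)-2\gamma_2(M_S)|\le2$.

**The square-root factorization.** The choice $L=R=\sqrt{M_S}$ of [HUU24] can lose a factor $\Omega(\sqrt{\log T})$ outside the Toeplitz class (Section 4.1). A diagonal rescaling repairs it.

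**Theorem 3.** Let $S$ be a kernel and $\gamma=\gamma_2(M_S)$. There is a weighting $\mu$ such that, with $X=(D^{1/2}M_SD^{1/2})^{1/2}$, the lower-triangular matrices $L=D^{-1/2}X$ and $R=XD^{-1/2}$ satisfy
$$LR=M_S,\qquad \|L\|_{2\to\infty}\|R\|_{1\to2}\le\gamma+\sqrt{2\gamma}+2.$$

**Monotone decay.** Sliding windows do not in general come from kernels, but the method extends to them. Call a nonnegative lower-triangular matrix $A$ with unit diagonal *monotone* if $A[t,s]\le A[t',s']$ whenever $s\le s'\le t'\le t$. The matrices of [HUU24] are the Toeplitz members of this class. Write $\mu[s,t]=\mu_s+\dots+\mu_t$, and define
$$E_\mu(A)=\sum_{s<t}\mu_tA[t,s]\log\frac{\mu[s,t]}{\mu[s+1,t]},\qquad E(A)=\sup_\mu E_\mu(A).$$

**Theorem 4.** For every monotone $A$, with $E=E(A)$,
$$\frac E\pi\le\gamma_2(A)\le\frac{4E}{\pi^2}+O(\log(E+2)).$$
Neither $1/\pi$ nor $4/\pi^2$ can be improved. If $A$ is also the lower triangle of a kernel, then $\gamma_2(A)=E/\pi+O(\log(E+2))$.

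All implied constants in this paper are absolute. Appendix A evaluates the formulas in three cases.

**Corollary 5.**

1. If a kernel $S$ has rank $d$ and spectral norm $\|S\|$, then $\log(T/d)\le Q(S)\le\log\|S\|$. If $\|S\|=T/d\ge3$, as for a tight frame in any order, then $\gamma_2(M_S)$ and $\gamma_F(M_S)/\sqrt T$ both equal $\frac1\pi\log\frac Td+O(\log\log\frac Td)$.
2. Let $A[t,s]=e^{-(\tau_t-\tau_s)}$ for $s\le t$, where $\tau_1\le\dots\le\tau_T$. Let $n\ge3$ be the largest number of timestamps in a closed interval of length one. Then $\gamma_2(A)=\frac1\pi\log n+O(\log\log n)$.
3. Let $A[t,s]=\chi_s$ for $s\le t$, where $1=\chi_1\ge\dots\ge\chi_T\ge0$ is a learning-rate schedule. With $\Lambda=\max_t\chi_t\log t$, we have $\gamma_2(A)=\Lambda/\pi+O(1+\sqrt\Lambda)$.

### 1.2 Applications in Differential Privacy

Two streams in $\mathbb R^T$ are neighbors if they differ in one entry, by at most $\Delta$. We measure a mechanism $\mathsf M$ by its largest root mean squared error,
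$$\mathsf{err}(\mathsf M,A)=\sup_{x\in\mathbb R^T}\max_t\big(\mathbf E\,(\mathsf M(x)-Ax)_t^2\big)^{1/2}.$$

For a weighting $\mu$ and a number $b\ge2$, put
$$q_t(\mu)=\frac{\varphi(\rho_\mu)[t,t]}{\mu_t}-\log\mu_t,\qquad F_\mu=D^{1/2}(2M_S-I)D^{1/2},$$
$$G_\mu=\varphi(\rho_\mu)-\frac{\varphi(F_\mu)+\varphi(F_\mu)^\top}2,$$
$$\Sigma_{\mu,b}=\frac{S+I}2+\frac b{\pi(b-1)}\Big(D^{-1/2}G_\mu D^{-1/2}+(\log b)\,S\Big).\tag{3}$$
The matrix $F_\mu$ is triangular with positive diagonal, so its principal logarithm is real and triangular.

**Algorithm 1 (Decaying sums for a kernel $S$, with noise multiplier $\sigma$).**

1. Let $n=\lceil\log T\rceil$ and let $\mu^0$ be uniform. For $0\le k<n$, let $\mu^{k+1}$ be the weighting proportional to $\mu^k_t\,e^{q_t(\mu^k)}$.
2. Let $\bar q=\max_t\frac1n\sum_{k<n}q_t(\mu^k)$, $\;b=\bar q+2$ and $\Sigma=\frac1n\sum_{k<n}\Sigma_{\mu^k,b}$.
3. Compute the Cholesky decomposition $\Sigma=LL^\top$, and let $R=L^{-1}M_S$.
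4. Draw $z\sim\mathcal N(0,\sigma^2\Delta^2\|R\|_{1\to2}^2I)$. At time $t$, output $(M_Sx+Lz)_t$.

**Theorem 6.** Let $\Gamma$ be the right-hand side of (1).

1. Algorithm 1 satisfies $\frac1{2\sigma^2}$-zero-concentrated differential privacy (zCDP). For $\varepsilon,\delta\in(0,1)$ and $\sigma>\sqrt{2\log(1.25/\delta)}/\varepsilon$, it is $(\varepsilon,\delta)$-differentially private. Its error is at most $\sigma\Delta\Gamma$, and its expected $\ell_\infty$-error is at most $\sigma\Delta\Gamma\sqrt{2\log(2T)}$.
2. Every $\frac1{2\sigma^2}$-zCDP mechanism, even a biased, nonlinear and offline one, satisfies
$$\mathsf{err}(\mathsf M,M_S)\ge\frac{\Delta\,Q(S)}{\pi\sqrt{e^{1/\sigma^2}-1}}.$$

Hence the optimal error under zCDP is $(1+o(1))\,\sigma\Delta Q(S)/\pi$ as $\sigma,Q(S)\to\infty$. For monotone $A$, it lies between $(1-o(1))\,\sigma\Delta E(A)/\pi$ and $(1+o(1))\,4\sigma\Delta E(A)/\pi^2$ as $\sigma,E(A)\to\infty$.

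Algorithm 1 needs the kernel in advance. A bound on its norm is often enough.

**Corollary 7.** Suppose that the rows of $M_S$ are revealed one per time step, and that only a bound $W\ge\|S\|$ is known in advance. Then there is a mechanism that satisfies part 1 of Theorem 6 with $\log W$ in place of $Q$.

For exponential decay, this gives the optimal leading term of Corollary 5(2) when the peak arrival rate $n$ is known but the timestamps are not.

**Comparison with prior work.**

(A) For Toeplitz matrices, explicit factorizations appear in [FHU23, HUU23, HUU24, DMP+24, HU25]. For counting, the additive term of $\gamma_2$ has been studied further in [HKU25, TB26, HN26]. Those bounds are more precise for counting than (1). Our contribution is the leading constant without any translation invariance.

(B) Outside the Toeplitz class, the analyses we know concern particular families, such as learning-rate schedules [KA25] and running means [KNRL26]. A lower bound of the form in Corollary 5(3) is due to Kalinin and Andersson [KA25]. We show that it is asymptotically attained for every non-increasing schedule.

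(C) The order of the $\ell_\infty$-error of counting was settled in [BDL26, HL26]. We do not claim that our $\ell_\infty$ bound is optimal. Likewise, (2) determines $\gamma_F$ only when the uniform weighting nearly achieves the capacity.

## 2 Useful Preliminaries and Results

We write $\|\cdot\|_1$ for the trace norm. For Hermitian $H$, its negative part is $H_-=(|H|-H)/2$. It satisfies $H_-\succeq0$ and $H_-\succeq-H$.

### 2.1 Factorization norms

For a real square matrix $B$ and any weighting, the inequality $\|LR\|_1\le\|L\|_F\|R\|_F$ gives
$$\|D^{1/2}BD^{1/2}\|_1\le\gamma_2(B),\qquad\|B\|_1\le\sqrt T\,\gamma_F(B).\tag{4}$$

Call a real symmetric $\Sigma$ a *certificate* for $B$ if $\begin{pmatrix}\Sigma&B\\B^\top&\Sigma\end{pmatrix}\succeq0$. Let $\|B\|_\mu$ be the infimum of $\sum_t\mu_t\Sigma[t,t]$ over all certificates for $B$.

**Lemma 8.**

1. If $\Sigma$ certifies $B$, then $\gamma_2(B)\le\max_t\Sigma[t,t]$. If also $\Sigma=LL^\top$ with $L$ invertible, and $R=L^{-1}B$, then $\|L\|_{2\to\infty}^2$ and $\|R\|_{1\to2}^2$ are at most $\max_t\Sigma[t,t]$.
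2. If $\Sigma,\Sigma'$ certify $B,B'$, then $\Sigma+\Sigma'$, $|c|\Sigma$ and $\Sigma\bullet\Sigma'$ certify $B+B'$, $cB$ and $B\bullet B'$.
3. A positive semidefinite matrix certifies itself. If $K$ is real antisymmetric and $\Sigma\succeq iK$, then $\Sigma$ certifies $K$.
4. $\gamma_2(B)\le\sup_\mu\|B\|_\mu$.

*Proof.* For part 1, Gram vectors of the block matrix give a factorization of $B$. The Schur complement gives $R^\top R=B^\top\Sigma^{-1}B\preceq\Sigma$.

Part 2 follows from the definition and the Schur product theorem.

In part 3, the first claim is immediate. For the second, real vectors $u,v$ satisfy
$$0\le(u+iv)^*(\Sigma-iK)(u+iv)=u^\top\Sigma u+v^\top\Sigma v+2u^\top Kv.$$

For part 4, let $\beta<\gamma_2(B)$. The diagonals of certificates form a nonempty convex subset of $[0,\infty)^T$. By part 1 it is disjoint from $(-\infty,\beta]^T$. A separating hyperplane gives a probability vector $\nu$ with $\sum_t\nu_t\Sigma[t,t]\ge\beta$ for all certificates. The weighting $\mu_t=(1-\eta)\nu_t+\eta/T$ has $\|B\|_\mu\ge(1-\eta)\beta$. Let $\eta\to0$. ∎

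### 2.2 Matrix analysis

We use the following standard results.

- **Rellich's theorem** [Kat76, Ch. II, §6]. For Hermitian $\rho$ and $Y$, one can write $\rho+xY=\sum_ke_k(x)v_k(x)v_k(x)^*$ for $x\in\mathbb R$, with real-analytic eigenvalues $e_k$ and real-analytic orthonormal eigenvectors $v_k$. Moreover $e_k'=v_k^*Yv_k$.
- **Operator inequalities** [Bha97, Ch. V; Cho74]. The square root is operator monotone. The function $\varphi$ is operator convex, so $\varphi(\Phi(P))\preceq\Phi(\varphi(P))$ for $P\succeq0$ and every unital positive map $\Phi$.
- **Relative entropy** [NC00]. For density matrices, $\mathrm{KL}(\omega\|\omega')=\operatorname{Tr}\omega(\log\omega-\log\omega')$ is nonnegative. It does not increase when the same quantum channel is applied to both arguments.

### 2.3 Differential privacy

A mechanism is $\frac1{2\sigma^2}$-zCDP if, on neighboring inputs, the Rényi divergence of each order $a>1$ between its output distributions is at most $a/(2\sigma^2)$ [BS16]. Adding independent Gaussian noise with standard deviation $\sigma$ times the $\ell_2$-sensitivity achieves this. It also achieves $(\varepsilon,\delta)$-differential privacy for the values of $\sigma$ in Theorem 6 [DR14].

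### 2.4 Toeplitz matrices

Integrals over the unit circle use normalized measure. For $g\in L^1$, let $\mathcal T_T(g)$ be the $T\times T$ matrix with entries $\hat g(t-s)$. If these are real, then
$$\liminf_{T\to\infty}\gamma_2(\mathcal T_T(g))\ge\|g\|_{L^1}.\tag{5}$$
Indeed, pair $\mathcal T_T(g)/T$ with the contraction $\mathcal T_T(\operatorname{sgn}g)$. The result is the inner product of a Fejér mean of $g$ with $\operatorname{sgn}g$, which tends to $\|g\|_{L^1}$. Now apply (4).

## 3 Proofs of Results in Section 1.1 and Section 1.2

The guiding analogy is classical. A positive function $p$ on the circle has an integrable conjugate $\tilde p$ exactly when $p\log p$ is integrable [Zyg59, Ch. VII]. One way to see this is to apply the mean value property to $\varphi(p+i\tilde p)$.

Triangular matrices have their own mean value property: the diagonal of $\varphi(F)$ is $\varphi$ applied to the diagonal of $F$. The difficulty is that the real and imaginary parts of $F$ do not commute. To obtain an explicit noise covariance, we need an inequality between the matrices themselves and not only their traces.

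### 3.1 An identity for the matrix logarithm

The next lemma belongs to the family of Frenkel's integral formula for relative entropy [Fre23]. Its proof adapts his idea of computing residues along a Hermitian pencil.

**Lemma 9.** If $\rho$ is positive definite and $Y$ is Hermitian, then
$$\varphi(\rho)-\frac{\varphi(\rho+iY)+\varphi(\rho-iY)}2=\int_{-\infty}^\infty\frac{(\rho+xY)_-}{|x|(1+x^2)}\,dx.\tag{6}$$

*Proof.* For $z$ in the open right half-plane,
$$\varphi(z)=\int_0^\infty\Big(\frac z{1+\lambda}-1+\frac\lambda{z+\lambda}\Big)d\lambda.$$
The spectra of $\rho$ and $\rho\pm iY$ lie in that half-plane. Put $r_\lambda(z)=(\rho+\lambda I+zY)^{-1}$. The affine terms cancel, so the left side of (6) equals
$$\int_0^\infty\lambda\Big(r_\lambda(0)-\frac{r_\lambda(i)+r_\lambda(-i)}2\Big)d\lambda.\tag{7}$$

Fix $\lambda>0$ and let $H=\rho+\lambda I$. Then
$$r_\lambda(z)=H^{-1/2}\big(I+zH^{-1/2}YH^{-1/2}\big)^{-1}H^{-1/2}.$$
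Diagonalizing the Hermitian matrix $H^{-1/2}YH^{-1/2}$ shows that $r_\lambda$ is a constant plus a sum of simple poles at nonzero real points.

Take $e_k,v_k$ from Rellich's theorem. For real $z$ we have $r_\lambda(z)=\sum_kv_k(z)v_k(z)^*/(\lambda+e_k(z))$. At a point $x$ with $e_k(x)=-\lambda$,
$$x\,e_k'(x)=x\,v_k^*Yv_k=-\lambda-v_k^*\rho v_k<0.\tag{8}$$
This identifies the residues, and gives
$$r_\lambda(z)=\text{const}+\sum_{(k,x):\,e_k(x)=-\lambda}\frac{v_k(x)v_k(x)^*}{e_k'(x)\,(z-x)}.$$
The value of $1/(z-x)$ at $0$, minus its average at $\pm i$, is $-1/(x(1+x^2))$. By (8), the expression (7) therefore equals
$$\int_0^\infty\ \sum_{(k,x):\,e_k(x)=-\lambda}\frac{\lambda\,v_k(x)v_k(x)^*}{|e_k'(x)|\,|x|\,(1+x^2)}\,d\lambda.$$

By (8) again, $e_k$ is strictly monotone on each component of $\{x:e_k(x)<0\}$. Substitute $\lambda=-e_k(x)$ on each component. All terms are positive semidefinite, so sums and integrals may be exchanged. The result is the right side of (6). ∎

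For Hermitian $X$, define its *conjugate* by $\tilde X[t,s]=-i\operatorname{sgn}(t-s)X[t,s]$. Then $\tilde X$ is Hermitian, and $X+i\tilde X$ is lower-triangular with the same diagonal as $X$.

**Lemma 10.** Let $\rho\succeq0$ have positive diagonal. Put $F=\rho+i\tilde\rho$ and $G=\varphi(\rho)-\frac12(\varphi(F)+\varphi(F)^*)$. Then $G\succeq0$, and
$$G[t,t]=\varphi(\rho)[t,t]-\varphi(\rho[t,t]),\tag{9}$$
$$\operatorname{Tr}G\le\frac\pi2\|\tilde\rho\|_1,\tag{10}$$
$$\pm\theta\tilde\rho\preceq G+(\log\sec\theta)\,\rho\qquad\text{for }0<\theta<\pi/2.\tag{11}$$

*Proof.* Equation (9) holds because $F$ is triangular. For the other claims we may assume $\rho\succ0$, by passing to $\rho+\eta I$ and letting $\eta\to0$. Apply Lemma 9 with $Y=\tilde\rho$. The integrand is positive semidefinite, so $G\succeq0$.

Since $\rho\succeq0$, we have $\operatorname{Tr}(\rho+xY)_-\le\operatorname{Tr}(xY)_-$. Combining the values at $x$ and $-x$ gives
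$$\operatorname{Tr}G\le\|Y\|_1\int_0^\infty\frac{dx}{1+x^2},$$
which is (10).

For (11), keep only the part of the integral where $x=\mp u$ with $u\ge\cot\theta$. There, use $(\rho+xY)_-\succeq\pm uY-\rho$. This gives
$$G\succeq\pm Y\int_{\cot\theta}^\infty\frac{du}{1+u^2}-\rho\int_{\cot\theta}^\infty\frac{du}{u(1+u^2)}=\pm\theta Y-(\log\sec\theta)\,\rho.\qquad∎$$

### 3.2 Proof of Theorem 2

Let $K=M_S-M_S^\top$. Apply Lemma 10 to $\rho=\rho_\mu$. Then $\tilde\rho=-iD^{1/2}KD^{1/2}$, $F=F_\mu$ and $G=G_\mu$. By (9),
$$G_\mu[t,t]=\mu_tq_t(\mu)\ge0,\qquad\operatorname{Tr}G_\mu=\sum_t\mu_tq_t(\mu)=C_S(\mu).$$

**Lower bounds.** By (10) and the triangle inequality,
$$C_S(\mu)\le\frac\pi2\|D^{1/2}KD^{1/2}\|_1\le\pi\|D^{1/2}M_SD^{1/2}\|_1.$$
With (4), this proves the lower bound in (1). For uniform $\mu$ we have $q_t(\mu)=\varphi(S)[t,t]$, which gives the lower bound in (2). The upper bound in (2) follows from $\|L\|_F\le\sqrt T\|L\|_{2\to\infty}$.

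**A certificate for each weighting.** Let $\theta=\frac\pi2(1-\frac1b)$. Then $\cos\theta=\sin\frac\pi{2b}\ge\frac1b$. Multiplying (11) by $D^{-1/2}$ on both sides gives
$$\frac{iK}2\preceq\frac b{\pi(b-1)}\Big(D^{-1/2}G_\mu D^{-1/2}+(\log b)\,S\Big).$$
Since $M_S=\frac12(S+I)+\frac12K$, parts 2 and 3 of Lemma 8 show that $\Sigma_{\mu,b}$ certifies $M_S$. It is positive definite, and
$$\Sigma_{\mu,b}[t,t]=1+\frac b{\pi(b-1)}\big(q_t(\mu)+\log b\big).\tag{12}$$
Averaging over $t$ with weights $\mu_t$ gives a bound that we need later:
$$\|M_S\|_\mu\le1+\frac b{\pi(b-1)}\big(C_S(\mu)+\log b\big).\tag{13}$$

**Choosing the weightings.** Write $S[t,s]=\langle v_t,v_s\rangle$, with unit vectors $v_t$ that span their ambient space. Put $\omega_\mu=\sum_t\mu_tv_tv_t^\top$. If $V$ has columns $\sqrt{\mu_t}\,v_t$, then $\rho_\mu=V^\top V$ and $\omega_\mu=VV^\top$. Hence $\varphi(\rho_\mu)=V^\top(\log\omega_\mu)V$, and
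$$q_t(\mu)=v_t^\top(\log\omega_\mu)v_t-\log\mu_t.$$
For any two weightings it follows that
$$C_S(\nu)=\sum_t\nu_tq_t(\mu)-\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\omega_\nu\|\omega_\mu).\tag{14}$$
The map $\mu\mapsto\omega_\mu$ is a channel, so the last term is at most $\mathrm{KL}(\nu\|\mu)$. Thus every weighting bounds the capacity on both sides:
$$\sum_t\mu_tq_t(\mu)\le Q\le\max_tq_t(\mu).\tag{15}$$

Step 1 of Algorithm 1 is a Blahut–Arimoto iteration, and its analysis is standard; see [RISB21]. Let $Z_k=\sum_t\mu_t^ke^{q_t(\mu^k)}$. For $\mu=\mu^k$ and $\nu=\mu^{k+1}$, the first two terms on the right of (14) add up to $\log Z_k$. The third is nonnegative, so $\log Z_k\le Q$. Telescoping gives
$$\sum_{k<n}q_t(\mu^k)=\log\frac{\mu_t^n}{\mu_t^0}+\sum_{k<n}\log Z_k\le\log T+nQ.$$
Hence $0\le\bar q\le Q+1$.

The average $\Sigma$ in Algorithm 1 certifies $M_S$. By (12), its diagonal entries are at most
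$$1+\frac1\pi\Big(1+\frac1{\bar q+1}\Big)\big(\bar q+\log(\bar q+2)\big)\le1+\frac{\bar q+\log(\bar q+2)+6/5}\pi.$$
Here we used $\log(y+1)\le1+y/5$ with $y=\bar q+1$. Since $\bar q\le Q+1$ and $1+\log\frac32+\frac65<\pi$, this is at most the right side of (1). Lemma 8(1) now gives the upper bound and the factors.

**Sharpness.** The all-ones kernel has $Q=\log T$ and $\gamma_2(M_S)\le1+\frac1\pi\log T$ [Mat93, HU25]. So the lower bound is attained up to an additive one.

For the upper bound, fix $\theta<\pi/2$ with $\kappa=\tan\theta\ge2$. Let
$$h(z)=\Big(\frac{1+z}{1-z}\Big)^{2\theta/\pi},$$
and let $p=\operatorname{Re}h$ on the circle. There $\arg h=\pm\theta$, so $p=|h|\cos\theta$ and $|\operatorname{Im}h|=\kappa p$.

Both $h$ and $h\log h$ belong to the Hardy space $H^1$. Their mean values give $\int p=1$ and $\int p\log|h|=\theta\kappa$. Hence
$$\int\varphi(p)=\theta\kappa+\log\cos\theta\le\frac{\pi\kappa}2-\log\kappa.$$

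The matrix $S=\mathcal T_T(p)$ is a kernel, and $M_S=\mathcal T_T(\frac{1+h}2)$. The map $\mathcal T_T$ is unital and positive. Applying operator convexity to truncations of $p$ and passing to the limit gives $\varphi(S)\preceq\mathcal T_T(\varphi(p))$. By (15) with uniform $\mu$, we get $Q\le\frac{\pi\kappa}2-\log\kappa$. Consequently
$$Q+\log(Q+2)\le\frac{\pi\kappa}2+1.$$
On the other hand, (5) gives $\pi\gamma_2(M_S)\ge\frac{\pi\kappa}2-1$ for large $T$. So the upper bound in (1) is attained up to an additive constant. As $\kappa$ grows, so does $\gamma_2(M_S)$, and therefore so does $Q$. ∎

### 3.3 Proof of Theorem 3

Fix a weighting, and let $F=D^{1/2}M_SD^{1/2}$. Its Hermitian part $\frac12(\rho_\mu+D)$ is positive definite and has trace one. Its principal square root is
$$X=\frac1\pi\int_0^\infty(I+\lambda F^{-1})^{-1}\lambda^{-1/2}\,d\lambda.$$
Inversion preserves the property of having a positive definite Hermitian part. So $X=P+iN$ with $P\succeq0$ and $N$ Hermitian. From $X^2=F$ we get
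$$P^2-N^2=\frac{\rho_\mu+D}2,\qquad PN+NP=\frac{F-F^\top}{2i}.$$

The first equation and operator monotonicity give $P\succeq|N|$. Put $Z=P-|N|$. As in the Powers–Størmer inequality,
$$\|Z\|_F^2\le\operatorname{Tr}Z(P+|N|)=\operatorname{Tr}(P^2-N^2)=1.$$
Pairing the second equation with $\operatorname{sgn}N$ and using (4) gives
$$2\|N\|_F^2\le2\operatorname{Tr}P|N|\le\|PN+NP\|_1\le\gamma.$$

The matrices $XX^\top$ and $X^\top X$ are $P^2+N^2\pm i(NP-PN)$. Also $NP-PN=NZ-ZN$, because $N$ commutes with $|N|$. Let $m_t(\mu)$ be the larger of $(XX^\top)[t,t]$ and $(X^\top X)[t,t]$. Then
$$\sum_tm_t(\mu)\le\operatorname{Tr}(P^2+N^2)+2\|N\|_F\|Z\|_F\le1+\gamma+\sqrt{2\gamma}.$$

Each $m_t$ is positive and continuous in $\mu$. For $0<\eta<1$, the map
$$\mu_t\mapsto(1-\eta)\frac{m_t(\mu)}{\sum_sm_s(\mu)}+\frac\eta T$$
sends the set of weightings with all entries at least $\eta/T$ to itself. By Brouwer's theorem it has a fixed point. At that point, for all $t$,
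$$\frac{m_t(\mu)}{\mu_t}\le\frac{1+\gamma+\sqrt{2\gamma}}{1-\eta}.$$
The left side bounds the squared norms of row $t$ of $L$ and of column $t$ of $R$. Taking $\eta$ small finishes the proof. ∎

This argument proves only that a good weighting exists. The efficient construction is Algorithm 1.

### 3.4 Proof of Theorem 4

**Lower bound.** We use a weighted form of the classical test against the Hilbert matrix [KP70]. Place adjacent intervals $J_1,\dots,J_T$ of lengths $\mu_1,\dots,\mu_T$ on the line, from left to right.

The Hilbert transform is an antisymmetric isometry of $L^2(\mathbb R)$. Its compression to the orthonormal functions $\mathbf 1_{J_t}/\sqrt{\mu_t}$ is a contraction with zero diagonal. Pairing this contraction with $D^{1/2}AD^{1/2}$ and using (4) gives
$$\gamma_2(A)\ge\frac1\pi\sum_{s<t}A[t,s]\int_{J_t}\int_{J_s}\frac{dy\,dx}{x-y}.$$
The inner integral is smallest when $x$ is the right end of $J_t$. There it equals $\log(\mu[s,t]/\mu[s+1,t])$. So $\gamma_2(A)\ge E_\mu(A)/\pi$.

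**Reduction to windows.** Fix a weighting $\mu$ and an integer $b\ge2$. Put
$$\Theta(A)=1+\frac b{\pi(b-1)}\big(E_\mu(A)+1+2\log b\big).$$
We claim that every monotone $A$ satisfies
$$\|A\|_\mu\le\Big(\frac4\pi+\frac1{b-1}\Big)\Theta(A)+1,\qquad\|A-A^\top\|_\mu\le\Big(2+\frac2{b-1}\Big)\Theta(A)+3.\tag{16}$$

These inequalities give both upper bounds in the theorem. Take $b=\lceil E\rceil+2$ and apply Lemma 8(4). When $A=M_S$, use also $\|A\|_\mu\le1+\frac12\|A-A^\top\|_\mu$.

The left sides of (16) are convex in $A$, and the right sides are affine. Moreover, $A$ is the average over $y\in[0,1)$ of the matrices with entries $\mathbf 1[A[t,s]>y]$. So it suffices to prove (16) for a *window matrix*. Its row $t$ is the indicator of an interval $[w(t),t]$, with $w$ non-decreasing. For such a matrix,
$$E_\mu(A)=\sum_t\mu_t\log\frac{\mu[w(t),t]}{\mu_t}.$$

**Cutting time into blocks.** Let $a_1=1$. Given $a_j$, let $I_j=\{t\ge a_j:w(t)\le a_j\}$. This is an interval that starts at $a_j$. Let $a_{j+1}$ be the next index after it. Write $j(t)$ for the block containing $t$.

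For $t\in I_{j+1}$ we have $a_j<w(t)\le a_{j+1}$. So each window consists of a prefix of its own block and a possibly empty suffix of the previous block.

By convexity, $\varphi(\mu[a_j,t])-\varphi(\mu[a_j,t-1])\le\mu_t(1+\log\mu[a_j,t])$ for $t\in I_j$. Sum this over all $t$, and use $\mu[a_j,t]\le\mu[w(t),t]$. We obtain
$$\sum_t\mu_t\log\frac{\mu(I_{j(t)})}{\mu_t}\le E_\mu(A)+1.\tag{17}$$
The left side is the conditional entropy of $t\sim\mu$ given its block.

**Reordering time.** Choose distinct real numbers $u_t$ with two properties:

- they increase within each block;
- for $s\in I_j$ and $t\in I_{j+1}$, we have $u_s>u_t$ exactly when $s\ge w(t)$.

This can be done one block at a time, because $w$ is non-decreasing. Let $U[t,s]=\mathbf 1[u_s\le u_t]$. This is the counting matrix for the new order.

For a Laurent polynomial $g(z)$ with real coefficients, let $X_g[t,s]=\hat g(j(t)-j(s))$. The matrix $A$ equals $U$ within a block. It equals $1-U$ when $j(t)=j(s)+1$, and it is zero elsewhere. Since $U[s,t]=1-U[t,s]$ for $s\ne t$,
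$$A=X_{1-z}\bullet U+X_z,\qquad A-A^\top=X_{2-z-1/z}\bullet U+X_z-X_1-I.\tag{18}$$

The matrix $X_g$ has a certificate with constant diagonal $\|g\|_{L^1}$. To see this, take the tensor product of the positive semidefinite matrices $\begin{pmatrix}|g|&g\\\bar g&|g|\end{pmatrix}$ and $(z^{j(s)-j(t)})_{t,s}$, and integrate over the circle. The result is real because $g$ has real coefficients. By Lemma 8(2), for every $B$,
$$\|X_g\|_\mu\le\|g\|_{L^1},\qquad\|X_g\bullet B\|_\mu\le\|g\|_{L^1}\|B\|_\mu.\tag{19}$$

**Applying the kernel bound.** For $o\in\{0,\dots,b-1\}$, group the indices by the value of $\lfloor(j(t)+o)/b\rfloor$. Let $S_o$ be the kernel that equals one within groups and zero across groups. Then $C_{S_o}(\mu)$ is the conditional entropy of $t\sim\mu$ given its group. A group has at most $b$ blocks, so (17) gives
$$C_{S_o}(\mu)\le E_\mu(A)+1+\log b.$$

The matrix $S_o\bullet U$ is the lower triangle of $S_o$ in the order given by $u$. The quantity $C_{S_o}(\mu)$ does not depend on the order. Hence (13) gives $\|S_o\bullet U\|_\mu\le\Theta(A)$. The average $\bar S$ of the kernels $S_o$ therefore satisfies $\|\bar S\bullet U\|_\mu\le\Theta(A)$.

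Now $\bar S$ equals $1$ within a block and $1-1/b$ between adjacent blocks. With $c=b/(b-1)$, this gives
$$X_{1-z}\bullet U=X_{1-cz}\bullet(\bar S\bullet U),\qquad X_{2-z-1/z}\bullet U=X_{2-cz-c/z}\bullet(\bar S\bullet U).$$
We have $\|1-z\|_{L^1}=4/\pi$, $\|2-z-1/z\|_{L^1}=2$ and $c-1=1/(b-1)$. So (18) and (19) imply (16).

**Sharpness.** For counting, the uniform weighting gives $E\ge\log T-1$, while $\gamma_2\le1+\frac1\pi\log T$.

For a sliding window of length $m$, Jensen's inequality gives $E_\mu\le\log\sum_t\mu[w(t),t]\le\log m$. By (5) and the classical estimate of the Lebesgue constants [Zyg59, Ch. II], $\gamma_2\ge\frac4{\pi^2}\log m-O(1)$ when $T$ is large. ∎

### 3.5 Proof of Theorem 6

The output of Algorithm 1 is $L(Rx+z)$, a post-processing of the Gaussian mechanism. This proves privacy. Each error coordinate is a centered Gaussian with standard deviation at most $\sigma\Delta\Gamma$, which gives both error bounds in part 1.

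For part 2 we use a Hammersley–Chapman–Robbins argument, as Nikolov and Tang [NT24] do for unbiased mechanisms. A wide prior removes the need for unbiasedness. We show that, for every matrix $A$,
$$\gamma_2(A)\le\frac{\mathsf{err}(\mathsf M,A)}\Delta\sqrt{e^{1/\sigma^2}-1}.\tag{20}$$

Scale so that $\Delta=1$, and assume that the error is finite. Draw $x\in\mathbb Z^T$ with probability proportional to $e^{-\eta\sum_t|x_t|}$. Let $P$ be the law of $(x,\mathsf M(x))$. Let $P_s$ be the law of $(x+e_s,\mathsf M(x))$, where $e_s$ is a standard basis vector.

The shift changes the prior by a factor at most $e^\eta$. The Rényi divergence of order two between neighboring outputs is at most $1/\sigma^2$. So $\ell_s=1-dP_s/dP$ satisfies
$$\mathbf E_P\,\ell_s^2\le e^{2\eta+1/\sigma^2}-1.$$

Let $r_t(x,y)=y_t-(Ax)_t$. Then $\mathbf E_{P_s}r_t=\mathbf E_Pr_t-A[t,s]$, so $A[t,s]=\mathbf E_P[r_t\ell_s]$. This is a factorization of $A$ through $L^2(P)$. Letting $\eta\to0$ proves (20).

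Theorems 2 and 4 now give the lower bounds. For the upper bound on monotone $A$, any factorization can be run online, because the noise $Lz$ can be drawn in advance. ∎

### 3.6 Proof of Corollary 7

Let $B=2M_S-I$. For uniform $\mu$,
$$D^{-1/2}G_\mu D^{-1/2}=\varphi(S)-\tfrac12\big(\varphi(B)+\varphi(B)^\top\big).$$
We have $\varphi(S)\preceq(\log W)S$. So, with $b=\log W+2$, the matrix
$$\Sigma=\frac{S+I}2+\frac b{\pi(b-1)}\Big(\log(Wb)\,S-\frac{\varphi(B)+\varphi(B)^\top}2\Big)$$
dominates $\Sigma_{\mu,b}$ and certifies $M_S$. Its diagonal is a constant $\Gamma'$ that depends only on $W$. The estimate in Section 3.2 bounds $\Gamma'$ by the right side of (1), with $\log W$ in place of $Q$.

Since $B$ is triangular, the leading $t\times t$ block of $\Sigma$ depends only on the first $t$ rows of $M_S$. The same holds for its Cholesky factor $L$. Use independent noise coordinates $z_t$ of variance $\sigma^2\Delta^2\Gamma'$, and apply Lemma 8(1). ∎

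## 4 Detailed Comparison with Prior Work

### 4.1 Comparison with Henzinger, Upadhyay and Upadhyay

Let $M_f[t,s]=f(t-s+1)$ for a non-increasing $f\ge0$ with $f(1)=1$. The lower bound of [HUU24] is $2/\sqrt{4-f(2)^2}$. Theorem 4 with the uniform weighting gives
$$\gamma_2(M_f)\ge\frac1\pi\sum_{n=1}^{T-1}\Big(1-\frac nT\Big)f(n+1)\log\Big(1+\frac1n\Big),$$
a finite form of Hardy's inequality. This grows without bound for slow decay. For very fast decay, where $\gamma_2$ is close to one, the bounds of [HUU24] are more precise than ours.

With the uniform weighting, the factorization in Theorem 3 is the square root used in [HUU24]. The following example shows that other weightings are needed.

Let $\eta=1/\log T$ with $T$ large. Take the kernel of the vectors $v_1=e_0$ and $v_t=\sqrt\eta\,e_0+\sqrt{1-\eta}\,e_t$ for $t\ge2$. Then
$$M_S=\begin{pmatrix}1&0\\\sqrt\eta\,\mathbf 1&\mathcal T_{T-1}(g)\end{pmatrix},\qquad g(z)=1-\eta+\frac\eta{1-z}.$$
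The triangle inequality gives $\gamma_2(M_S)=O(1)$.

Below the diagonal, the first column of $\sqrt{M_S}$ consists of the first $T-1$ Taylor coefficients of
$$y(z)=\frac{\sqrt\eta}{(1-z)(1+\sqrt{g(z)})}.$$
On the unit disc $|y(z)|\le|1-z|^{-1/2}$, so these coefficients are bounded. When $|1-z|\le\eta$, we also have $|y(z)|\ge\frac13|1-z|^{-1/2}$.

Apply Parseval's identity on the circle of radius $1-T^{-1/2}$. The total is $\Omega(\log T)$, and the coefficients of index at least $T-1$ contribute $o(1)$. So this column has norm $\Omega(\sqrt{\log T})$, while every row has norm at least one.

### 4.2 Comparison with results on triangular truncation

Triangular truncation of $T\times T$ matrices has norm of order $\log T$ [KP70], with leading constant $1/\pi$ [ACN92, Mat93]. These results concern the worst matrix of a given size. Theorem 2 evaluates the truncation of each positive semidefinite matrix with unit diagonal.

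For functions on the circle, the $L\log L$ bound is due to Zygmund, and its converse for positive functions to M. Riesz [Zyg59, Ch. VII]. The sharp constant $2/\pi$ is due to Pichorides [Pic72]. The analogy with triangular operators goes back to Matsaev, Gohberg and Krein [GK70]. Randrianantoanina [Ran98] proved a noncommutative $L\log L$ upper bound without the sharp constant.

Lemma 10 gives both directions with optimal constants and allows an arbitrary diagonal. Its inequality (11) holds in the semidefinite order. Other integral formulas related to Lemma 9 appear in [Hei25, CL25].

## Appendix A. Bounds on Special Matrices

We prove Corollary 5. We will use one consequence of Theorem 4. Suppose that a monotone $A$ has $m$ consecutive indices on which all entries below the diagonal are at least $a\le1$. Restrict $A$ to these indices and take the uniform weighting. This gives
$$\gamma_2(A)\ge\frac a{\pi m}\sum_{t=1}^m\log t\ge\frac a\pi(\log m-1).\tag{21}$$

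**Low-rank kernels.** Take uniform $\mu$. The entropy of $\rho_\mu$ is at most $\log d$, so $\operatorname{Tr}\varphi(S)/T=C_S(\mu)\ge\log(T/d)$. Also $q_t(\mu)=\varphi(S)[t,t]\le\log\|S\|$. Part 1 follows from (15) and Theorem 2.

**Exponential decay.** The kernel $e^{-|\tau_t-\tau_s|}$ has row sums at most $2n\sum_{k\ge0}e^{-k}\le4n$. So $Q\le\log(4n)$, and (1) gives the upper bound.

For the lower bound, let $k=\lceil\log n\rceil$. Some interval of length $1/k$ contains at least $n/k$ timestamps. Apply (21) with $a=1-1/k$.

**Learning-rate schedules.** Let $S[t,s]=\min(\chi_s,\chi_t)$ off the diagonal, and let the diagonal be one. Then $S$ is a kernel and $M_S$ is monotone. Since $A+M_S^\top-I=\mathbf 1\chi^\top$, we have $|\gamma_2(A)-\gamma_2(M_S)|\le2$.

Applying (21) to the first $t$ indices, for each $t$, gives $\gamma_2(M_S)\ge(\Lambda-1)/\pi$.

For the upper bound, use $y\log(1/y)\le cy+e^{-c-1}$ with $y=\mu_t$ and $c=(1+\eta)\log t$. Then
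$$E_\mu(M_S)\le\sum_t\chi_t\mu_t\log\frac1{\mu_t}\le(1+\eta)\Lambda+\sum_tt^{-1-\eta}\le(1+\eta)\Lambda+1+\frac1\eta.$$
Take $\eta=(\Lambda+1)^{-1/2}$ and apply the last statement of Theorem 4. ∎

## Appendix B. An Implication in Operator Algebra

Lemma 10 gives dimension-free matrix forms of three classical inequalities for conjugate functions.

**Theorem 11.** Every complex density matrix $\rho$ satisfies
$$\int_0^{\|\tilde\rho\|_1}\arctan y\,dy\ \le\ \mathrm{KL}(\rho\,\|\operatorname{diag}\rho)\ \le\ \frac\pi2\|\tilde\rho\|_1.$$
For every Hermitian $X$ with $\|X\|\le1$, every weighting $\mu$ and every $0<\theta<\pi/2$,
$$\operatorname{Tr}\exp(\log D+\theta\tilde X)\le\sec\theta.$$

*Proof.* Delete any zero rows and columns of $\rho$. By (9), $\operatorname{Tr}G=\mathrm{KL}(\rho\|\operatorname{diag}\rho)$. So the upper bound is (10).

Take the trace of (11) against the projection onto the nonnegative eigenspaces of $\tilde\rho$ for one sign, and against its complement for the other. Adding gives
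$$\theta\|\tilde\rho\|_1\le\mathrm{KL}(\rho\|\operatorname{diag}\rho)+\log\sec\theta.\tag{22}$$
If $\tilde\rho\ne0$, the choice $\theta=\arctan\|\tilde\rho\|_1$ gives the lower bound. Otherwise that bound is trivial.

For the last claim, the Gibbs variational principle gives
$$\log\operatorname{Tr}\exp(\log D+\theta\tilde X)=\max_\rho\big(\theta\operatorname{Tr}\rho\tilde X-\mathrm{KL}(\rho\|D)\big).$$
We have $\operatorname{Tr}\rho\tilde X=-\operatorname{Tr}\tilde\rho X\le\|\tilde\rho\|_1$. Also
$$\mathrm{KL}(\rho\|D)=\mathrm{KL}(\rho\|\operatorname{diag}\rho)+\mathrm{KL}(\operatorname{diag}\rho\|D)\ge\mathrm{KL}(\rho\|\operatorname{diag}\rho).$$
By (22), the maximum is at most $\log\sec\theta$. ∎
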